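\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumerate,algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{datainput}{Data Input}

\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\poly}{poly}

\title{The Statistical Price of Quantum Speedup\\ in Sparse Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given quantum access to the examples, logistic regression, the support vector machine and least squares can be learned online in time $\sqrt d\,\poly(T)$, where $d$ is the dimension and $T$ is the number of rounds. Lim, Qiu, Rebentrost and Wang (2024) asked whether feature selection can improve the regret of such learners. We show that the improvement can cost the entire speedup. Consider bounded features and comparators with $k\ge\sqrt T$ nonzero weights and $\ell_1$-norm at most $B$. For every query budget between $\sqrt d\,\poly(T)$ and $d/\poly(T)$, the optimal regret is $\Theta(\min\{1,B\sqrt{\log d/T}\})$, the rate obtained by ignoring sparsity. For every fixed $\alpha\in(1/2,1)$, a quantum learner with $d^\alpha$ queries needs $\Theta(k^2\log d)$ rounds to compete with $k$ bounded weights, whereas $\Theta(k\log d)$ rounds suffice if the whole input is read. With two nonzero weights, the rate changes at query exponent exactly $2/3$. The lower bounds are unconditional. They hold for i.i.d.\ examples, arbitrary prediction rules and unlimited computation.
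\end{abstract}

\section{Introduction}

Logistic regression, the support vector machine (SVM) and least squares all score an example $x\in\mathbb R^d$ by a linear function $z=u\cdot x$. They differ in the loss $h(z,y)$ charged against the label $y$, which is respectively
\[
\ln(1+e^{-yz}),\qquad \max\{0,1-yz\},\qquad (z-y)^2 .
\]
Labels lie in $\{\pm1\}$ for the first two losses and in $[-1,1]$ for the third. Every result below applies to all three.

When features far outnumber examples, the weight vector has to be restricted. One can bound its $\ell_1$-norm, as the Lasso does, or its number of nonzero entries, as best subset selection does. We use the normalization $x\in[-1,1]^d$, which is customary for both, and the comparator class
\[
\W(k,B)=\{u\in\mathbb R^d:\ \|u\|_0\le k,\ \|u\|_1\le B\},\qquad B\ge1 .
\]

\paragraph{The online learning framework.}
In round $t=1,\dots,T$, the learner gains access to $x^{(t)}$, announces a prediction $\hat y^{(t)}\in\mathbb R$, and is then told $y^{(t)}$. Its regret per round is
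\[
\mathit{Regret}=\frac1T\sum_{t=1}^T h\big(\hat y^{(t)},y^{(t)}\big)-\min_{u\in\W(k,B)}\frac1T\sum_{t=1}^T h\big(u\cdot x^{(t)},y^{(t)}\big).
\]
Two rates are classical. Exponentiated gradient \cite{KW97} uses only the norm bound and attains the \emph{$\ell_1$ rate} $O(\eps_1)$. Aggregation over subsets of features \cite{CL06,Ger13} attains the \emph{sparse rate} $O(\eps_0)$. Here
\[
\eps_1=\min\Big\{1,\,B\sqrt{\tfrac{\ln d}{T}}\Big\},\qquad
\eps_0=\begin{cases}k\ln(dBT)/T&\text{for logistic regression and least squares},\\[2pt]
\sqrt{k\ln(dBT)/T}&\text{for the SVM}.\end{cases}
\]
The difference can be large. For $k$ weights of constant size, $\eps_1$ becomes small after about $k^2\log d$ rounds, and $\eps_0$ after about $k\log d$ rounds.

Lim, Qiu, Rebentrost and Wang \cite{LQRW24} gave a quantum version of truncated gradient descent \cite{LLZ09}. For examples and comparators of bounded Euclidean norm, it has regret $O(1/\sqrt T)$ and running time $\tilde O(T^{5/2}\sqrt d)$. They asked whether other descent methods, together with feature selection, can improve the regret. They also asked whether a better dependence on $d$ must be paid for in $T$. We study these questions by fixing a number of quantum queries and asking for the smallest regret that any learner can achieve with it.

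\paragraph{Main contribution.}
A short argument gives the $\ell_1$ rate in quantum time $\tilde O(T^3\sqrt d)$ (Theorem~\ref{thm:eg}). Our main result, Theorem~\ref{thm:main}, is a converse in high dimension. For $T\ge k\ln d$, regret below $\eps_1/64$ requires
\begin{equation}\label{eq:intro}
\Omega\Big(\frac{\eps_1^2}{k^2}\;e^{-O(T/k^2)}\;d\Big)
\end{equation}
quantum queries. For $k\ge\sqrt T$ this gives $\Omega(d/T^2)$. Raising the budget from $\sqrt d\,\poly(T)$ all the way to $d/\poly(T)$ therefore improves the regret by at most a constant factor.

For example, let $k=B=\sqrt T$. A classical learner that reads the input has logistic or square regret $O(\log d/\sqrt T)$. Every quantum learner with $o(d/T)$ queries has regret $\Omega(1)$.

At the other end of the range, $k=2$, there is an intermediate speedup. The $\ell_1$ rate is optimal up to $d^{2/3}$ queries (Theorem~\ref{thm:two}), and the sparse rate is attainable beyond that point (Theorem~\ref{thm:agg}). Table~\ref{tab:results} collects the results.

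\begin{table}[ht]
\centering
\caption{Minimax regret with $d^\alpha$ queries, for $\ln d\le T\le d^{o(1)}$ and $B\le d^{o(1)}$. Constants may depend on $\alpha$.}
\label{tab:results}
\smallskip
\begin{tabular}{lcccc}
\toprule
&$\alpha<\frac12$&$\frac12<\alpha<\frac23$&$\frac23<\alpha<1$&$\alpha>1$\\
\midrule
Classical, any $k$&$\Theta(1)$&$\Theta(1)$&$\Theta(1)$&$O(\eps_0)$\\
Quantum, $k=2$&$\Theta(1)$&$\Theta(\eps_1)$&$O(\eps_0)$&$O(\eps_0)$\\
Quantum, $\sqrt T\le k\le T/\ln d$&$\Theta(1)$&$\Theta(\eps_1)$&$\Theta(\eps_1)$&$O(\eps_0)$\\
\bottomrule
\end{tabular}
\end{table}

The lower bounds restrict only the number of queries. The learner may be nonlinear, need not output a weight vector, and may use unlimited time and quantum memory.

\paragraph{Techniques.}
We first prove a general lemma about planted inputs (Lemma~\ref{lem:plant}). Suppose that a few random positions of a random string of length $d$ are overwritten with correlated symbols. If every $L$ of these symbols have bounded $\chi^2$-divergence from uniform, then about $d^{(L+1)/(L+2)}$ quantum queries are needed to notice the change. Known bounds for $k$-sum use symbols whose small marginals are exactly uniform. That is impossible here, because real features whose sum nearly vanishes must be pairwise correlated.

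The main construction hides these correlations. The comparator adds $k/2$ features that are slightly biased towards the label, and subtracts $k/2$ features that cancel their noise. The cancelling features contain the same noise values, shuffled afresh in each round. The biased features are concealed among many decoys with the same bias. We show that even an algorithm that is given all the biased features, decoys included, can learn little from a few cancelling features. The lemma then applies with $L$ of order $k^2\log d/T$, which gives \eqref{eq:intro}.

\paragraph{Applications.}
The main theorem also holds offline, for algorithms that receive $T$ samples and output an arbitrary predictor. Online, it yields a $k$ versus $k^2$ gap in the number of examples (Corollary~\ref{cor:rounds}). For polynomial-time sparse regression, a gap of this size is known only under hardness conjectures or for restricted algorithms. For quantum algorithms with $d^{1-\Omega(1)}$ queries, we obtain it with no assumption and with a matching upper bound.

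\section{Related Work}

Quantum learners with square-root dependence on the dimension are known for linear classification \cite{LCW19}, for multiplicative weights \cite{RHR21}, for the Lasso \cite{CdW23} and for truncated gradient descent \cite{LQRW24}. Chen and de Wolf \cite{CdW23} proved that solving the Lasso to accuracy $\epsilon$ takes $\Omega(\sqrt d/\epsilon^{1.5})$ queries, and Doriguello et al.\ \cite{DLP23} gave related bounds for the penalized problem. Chen and de Wolf also proved a lower bound linear in $d$ for ridge regression. That bound concerns algorithms that must write down a dense vector. Our learners output only $T$ numbers.

Classically, Zhang, Wainwright and Jordan \cite{ZWJ14} showed that polynomial-time estimators with sparse output cannot attain the optimal prediction error unless $\mathrm{NP}\subseteq\mathrm P/\mathrm{poly}$. Buhai, Ding and Tiegel \cite{BDT24} and Kelner, Koehler, Meka and Rohatgi \cite{KKMR24} gave evidence that about $k^2$ samples are necessary for efficient estimators with unrestricted output. They reduce from sparse PCA with a negative spike, and support its hardness by low-degree lower bounds. We take from them the idea of hiding the signal in a nearly cancelling sum of features. Using a learner to tell planted data from random data is also a standard idea \cite{DLS14}. Classical query complexity cannot detect these gaps, since finding even one relevant feature takes $\Omega(d)$ queries.

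The exponent $k/(k+1)$ comes from quantum walks for subset finding \cite{Amb07,CE05}. Belovs and \v Spalek \cite{BS13} proved it optimal for $k$-sum. Our proof of Lemma~\ref{lem:plant} tracks the Fourier support of the algorithm's state, following Zhandry \cite{Zha19} and Belovs \cite{Bel26}. In particular, our commutator estimate is a pointwise form of the query gain bound of \cite{Bel26}. Related arguments appear in the proofs of Ambainis, Kokainis and Vihrovs \cite{AKV26} for $k$-sum and $k$-distinctness, and in the work of Gilani and Zhou \cite{GZ26} on certificate search. We combine this method with a change of measure that requires only second moments of small marginals. The two algorithms in Section~\ref{sec:alg} are assembled from known tools, and serve to show where the lower bounds are tight.

\section{Preliminaries}

\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$, $e_j$ for a standard basis vector, and $\clip(z)$ for the point of $[-1,1]$ nearest to $z$. The notation $\tilde O$ hides factors polylogarithmic in $d$, $T$ and $B$. Distances between probability laws are total variation distances.

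\paragraph{Quantum computational model.}
Query complexity is the worst-case total number of oracle calls over all rounds. Time complexity also counts gates, with arithmetic at unit cost as in \cite{LQRW24}. In the lower bounds, a query to a string $x$ may be any unitary
\begin{equation}\label{eq:oracle}
O=\sum_i\ket i\bra i\otimes O_i ,
\end{equation}
where $O_i$ depends on the input only through the symbol $x_i$. If $i$ is not a position of the string, $O_i$ does not depend on the input. After deferring measurements, an algorithm ends in a unit vector $\psi(x)$. Its output laws on $x$ and $x'$ are within distance $\|\psi(x)-\psi(x')\|$.

\paragraph{Collision ratio.}
For a random element $Z$ of a finite set $\Omega$, with an independent copy $Z'$, put
\[
M(Z)=|\Omega|\,\Pr[Z=Z']\ \ge1 .
\]
This is the second moment of the density of $Z$ with respect to the uniform law, so $M(Z)-1$ is the $\chi^2$-divergence. It is multiplicative over independent components. By Cauchy--Schwarz, $Z$ is within distance $\frac12\sqrt{M(Z)-1}$ of uniform. If $Z$ overwrites a uniformly random position of a uniform string in $\Omega^n$, the resulting string has collision ratio
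\begin{equation}\label{eq:one}
1+\frac{M(Z)-1}{n},
\end{equation}
because its density is an average of $n$ independent copies of the density of $Z$.

\section{Quantum Algorithms}\label{sec:alg}

\subsection{Quantum input and output model}

We use the access model of \cite{LQRW24}.

\begin{datainput}\label{input}
From round $t$ onwards, the learner may call the unitary $\ket j\ket{0}\mapsto\ket j\ket{x^{(t)}_j}$, its inverse and their controlled versions. Predictions and labels are classical.
\end{datainput}

Let $R(Q)$ denote the infimum, over quantum learners with at most $Q$ queries, of the largest expected regret on a sequence of examples fixed in advance. Always predicting $0$ shows that $R(Q)\le1$.

\subsection{Quantum subroutines}

\begin{fact}[Sampling \cite{DH96,Gro00,BHMT02}]\label{fact:sample}
Suppose a circuit computes positive weights $j\mapsto a_j$ on $[K]$. Maximum finding followed by amplitude amplification produces a sample whose law is within distance $\delta$ of $a/\|a\|_1$. It uses $O(\sqrt K\log(1/\delta))$ calls to the circuit and, up to logarithmic factors, as many other gates.
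\end{fact}

\begin{fact}[Subset finding \cite{Amb07,CE05,MNRS11}]\label{fact:subset}
Fix $k$. Given an oracle for a string of length $d$ and a known predicate on sets of $k$ position--symbol pairs, one can find $k$ positions satisfying the predicate, or report that there are none. The error probability is at most $\delta$ and the number of queries is $O(d^{k/(k+1)}\log(1/\delta))$.
\end{fact}

\subsection{Quantum algorithms for the two rates}

For the logistic and hinge losses let $\bar h=h$. For the square loss, let $\bar h(\cdot,y)$ agree with $h(\cdot,y)$ on $[-1,1]$ and continue along its tangent lines outside. Algorithm~\ref{alg:eg} is a sampled form of exponentiated gradient. As in \cite{RHR21,LQRW24}, it recomputes weights from the history instead of storing them.

\begin{algorithm}[ht]
\caption{Quantum exponentiated gradient}\label{alg:eg}
\begin{algorithmic}[1]
\REQUIRE Norm bound $B$, horizon $T$, learning rate $\eta=\sqrt{\ln(2d)/(8T)}$.
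\FOR{$t=1$ to $T$}
\STATE Define the law $p^{(t)}(j,\sigma)\propto\exp\big(-\eta\sigma\sum_{s<t}g^{(s)}x_j^{(s)}\big)$ on $[d]\times\{\pm1\}$.
\STATE Draw $T$ independent pairs $(j,\sigma)$ from $p^{(t)}$, using Fact~\ref{fact:sample} with $\delta=1/T$.
\STATE Let $w^{(t)}$ be the average of the sampled vectors $B\sigma e_j$, and compute $z^{(t)}=w^{(t)}\cdot x^{(t)}$.
\STATE Predict $z^{(t)}$, or $\clip(z^{(t)})$ for least squares.
\STATE Receive $y^{(t)}$ and store a subgradient $g^{(t)}$ of $\bar h(\cdot,y^{(t)})$ at $z^{(t)}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[The $\ell_1$ rate]\label{thm:eg}
Algorithm~\ref{alg:eg} runs in time $\tilde O(T^3\sqrt d)$ and has expected regret $O(B\sqrt{\log d/T})$ for every $k$.
\end{theorem}

\begin{theorem}[The sparse rate]\label{thm:agg}
For every $k$, regret $O(\eps_0)$ is attainable with $Td$ classical queries. For every fixed $k$, expected regret $O(\eps_0)$ is attainable with $\tilde O(T^6d^{k/(k+1)})$ quantum queries.
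\end{theorem}

Theorem~\ref{thm:agg} bounds queries only. Both proofs are in Appendix~\ref{app:alg}.

\section{Regret and Query Complexity Lower Bounds}\label{sec:lower}

In this section one symbol of the input is a whole feature, that is, the column of its values in all $T$ rounds. The oracles of Data Input~\ref{input} then have the form \eqref{eq:oracle}. The bounds remain true if one query returns an entire column. Proofs are in Appendix~\ref{app:lower}.

\subsection{Planting correlated symbols}

Let $X$ be a uniformly random string over a finite alphabet $\Omega$, divided into $m$ blocks of length $n$. Let $s_a$ be a uniformly random position in block $a$, and let $Z\in\Omega^m$ have any law. All of these are independent. Obtain $X'$ from $X$ by writing $Z_a$ at position $s_a$ for every $a\in[m]$. Put
\[
M_\ell=\sum_{I\subseteq[m],\ |I|=\ell}M(Z_I),\qquad M_0=1 .
\]

\begin{lemma}[Planting lemma]\label{lem:plant}
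For every $0\le L\le m$, the final state of any $Q$-query quantum algorithm satisfies
\[
\E\,\|\psi(X')-\psi(X)\|\ \le\ 2\sum_{\ell=1}^L\sqrt{M_\ell\,(Q/n)^\ell}\ +\ \frac{4Q}{\sqrt n}\sqrt{M_L\,(Q/n)^L}.
\]
\end{lemma}

Nothing is assumed about marginals of more than $L$ symbols. The next lemma converts indistinguishability into regret. Write $h_0=h(0,1)=h(0,-1)$.

\begin{lemma}\label{lem:loss}
The following hold for labels $y\in\{\pm1\}$.
\begin{enumerate}[(i)]
\item If $yz\ge0$, then $h(z,y)\le h_0-yz/2+z^2$.
\item Suppose the law of $(z,y)$ is within distance $\Delta$ of a law under which $y$ is a uniform sign independent of $z$. Then $\E\,h(z,y)\ge h_0-4\Delta$.
\end{enumerate}
\end{lemma}

\subsection{Optimality of the $\ell_1$ rate below linear query complexity}\label{sec:hard}

\begin{theorem}[Main theorem]\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds for all sufficiently large $d$. Let $k\ge2$, $B\ge1$ and $k\ln d\le T\le d^{1/16}$, and suppose that
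\[
1\le Q\le c\,\frac{\eps_1^2}{k^2}\,e^{-CT/k^2}\,d .
\]
\begin{enumerate}[(i)]
\item For every online quantum learner with $Q$ queries, there is a distribution on $\{\pm1\}^d\times\{\pm1\}$ such that the expected regret on $T$ i.i.d.\ examples is at least $\eps_1/64$. In particular, $R(Q)\ge\eps_1/64$.
\item Suppose a quantum algorithm makes $Q$ queries to $T$ i.i.d.\ examples, reads their labels for free, and outputs a classical description of any function $F:\{\pm1\}^d\to\mathbb R$. Then for some distribution, with $(x,y)$ a fresh example,
\[
\E\,h(F(x),y)-\min_{u\in\W(k,B)}\E\,h(u\cdot x,y)\ge\eps_1/64 .
\]
\end{enumerate}
\end{theorem}

\paragraph{The hard distribution.}
Set
\[
m=\lfloor k/2\rfloor,\qquad N=\lceil d^{1/4}\rceil,\qquad n'=\Big\lfloor\frac d{2mN}\Big\rfloor,\qquad n=\Big\lfloor\frac d{2m}\Big\rfloor,\qquad \beta=\frac13\sqrt{\frac{\ln d}T}.
\]
Among the $d$ features, fix $mN$ \emph{left blocks} of length $n'$, indexed by $(a,b)\in[m]\times[N]$, and $m$ \emph{right blocks} of length $n$, all disjoint. The following hidden parameters are chosen once, uniformly and independently: a position $j_{a,b}$ in each left block, an index $b_a\in[N]$ for each $a\in[m]$, and a position $s_a$ in each right block. Given these, each example is drawn independently as follows.
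\begin{enumerate}[1)]
\item Draw $\xi\in\{\pm1\}^d$ uniformly, and record the signs $v_{a,b}=\xi_{j_{a,b}}$.
\item Reset each entry $\xi_{j_{a,b}}$ to $+1$, independently with probability $\beta$.
\item Overwrite $(\xi_{s_1},\dots,\xi_{s_m})$ by a uniformly random rearrangement of $(v_{1,b_1},\dots,v_{m,b_m})$.
\item Draw a uniform sign $y$, and output $x=y\xi$ with label $y$.
\end{enumerate}
The sum $\sum_a(x_{j_{a,b_a}}-x_{s_a})$ is a nonnegative multiple of $y$, because the signs $v_{a,b_a}$ cancel. The positions $j_{a,b}$ with $b\ne b_a$ are the decoys.

\begin{corollary}\label{cor:flat}
Let $\sqrt T\le k\le T/\ln d$ and $T\le d^{1/16}$. There are thresholds $Q_-=\tilde O(T^3\sqrt d)$ and $Q_+=\Omega(d/T^2)$ such that $R(Q)=\Theta(\eps_1)$ for all $Q\in[Q_-,Q_+]$, with absolute constants.
\end{corollary}

\begin{corollary}[Number of rounds]\label{cor:rounds}
Let $B=k$ with $2\le k\le d^{o(1)}$, and fix $\alpha\in(1/2,1)$. The least $T$ at which regret $1/100$ is attainable is $\Theta_\alpha(k^2\log d)$ with $d^\alpha$ quantum queries. With unlimited queries it is $\Theta(k\log d)$.
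\end{corollary}

\subsection{One or two relevant features}

\begin{theorem}\label{thm:two}
Let $B\ge1$.
\begin{enumerate}[(i)]
\item For all $k,T\ge1$, we have $R(Q)\ge1/16-16Q/\sqrt d$. Classical learners have worst-case expected regret at least $1/16-4Q/d$.
\item Fix $\delta\in(0,1/6]$ and let $d$ be sufficiently large. If $k\ge2$, $\ln d\le T\le d^\delta$ and $Q\le d^{2/3-\delta}$, then $R(Q)\ge\sqrt\delta\,\eps_1/200$.
\end{enumerate}
\end{theorem}

Part (i) is the usual search bound \cite{BBBV97}. Part (ii) and Theorem~\ref{thm:agg} show that for $k=2$ the change from the $\ell_1$ rate to the sparse rate occurs at exponent $2/3$. This completes Table~\ref{tab:results}.

\section{Discussion and Conclusion}

Quantum speedup and feature selection can be incompatible. For $k\ge\sqrt T$, exponentiated gradient has optimal regret, up to a constant, among all quantum learners that save more than a $\poly(T)$ factor over reading the input. For $k$ bounded weights, any polynomial saving in $d$ multiplies the required number of examples by order $k$. In this statistical sense a trade-off between $T$ and $d$ is unavoidable. We have not optimized the powers of $T$ in the running times.

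The normalization matters. If $\|x^{(t)}\|_2\le1$, an example has at most $(BT)^2$ entries of magnitude at least $1/(BT)$. Grover search finds them with $O(BT\sqrt d)$ queries, and the other entries change a comparator's score by at most $1/T$. So no comparable lower bound holds under Euclidean normalization when $B$ is small. Our instances satisfy that normalization after dividing the examples by $\sqrt d$ and multiplying the comparator by $\sqrt d$. They show that the comparator norm in the guarantees of \cite{LQRW24} cannot be replaced by the sparse rate while keeping the speedup.

Two questions remain open. First, we do not determine $R(d^\alpha)$ when $2/3<\alpha<k/(k+1)$ and $3\le k\ll\sqrt{T/\log d}$. Second, consider constant regret with $B=k$. The factor $e^{-O(T/k^2)}$ in \eqref{eq:intro} has the right order of exponent at both ends of its range. At $T=\Theta(k\log d)$ with $k$ a large constant, Theorems~\ref{thm:agg} and~\ref{thm:main} give query exponent $1-\Theta(1/k)$. At a large constant times $k^2\log d$, Theorem~\ref{thm:eg} gives exponent $1/2$. We do not know a matching algorithm in between.

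\begin{thebibliography}{KKMR24}
\bibitem[AKV26]{AKV26} A. Ambainis, M. Kokainis, J. Vihrovs. Elementary proofs of quantum lower bounds for element distinctness, $k$-sum and $k$-distinctness. arXiv:2610.32693, 2026.
\bibitem[Amb07]{Amb07} A. Ambainis. Quantum walk algorithm for element distinctness. \emph{SIAM J. Comput.} 37, 2007.
\bibitem[BBBV97]{BBBV97} C. Bennett, E. Bernstein, G. Brassard, U. Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM J. Comput.} 26, 1997.
\bibitem[BDT24]{BDT24} R.-D. Buhai, J. Ding, S. Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. \emph{COLT}, 2024. arXiv:2402.14103.
\bibitem[Bel26]{Bel26} A. Belovs. Tight quantum lower bound for $k$-distinctness. arXiv:2604.05133, 2026.
\bibitem[BHMT02]{BHMT02} G. Brassard, P. H\o yer, M. Mosca, A. Tapp. Quantum amplitude amplification and estimation. \emph{Contemp. Math.} 305, 2002.
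\bibitem[B\v S13]{BS13} A. Belovs, R. \v Spalek. Adversary lower bound for the $k$-sum problem. \emph{ITCS}, 2013.
\bibitem[CdW23]{CdW23} Y. Chen, R. de Wolf. Quantum algorithms and lower bounds for linear regression with norm constraints. \emph{ICALP}, 2023. arXiv:2110.13086.
\bibitem[CE05]{CE05} A. Childs, J. Eisenberg. Quantum algorithms for subset finding. \emph{Quantum Inf. Comput.} 5, 2005.
\bibitem[CL06]{CL06} N. Cesa-Bianchi, G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem[DH96]{DH96} C. D\"urr, P. H\o yer. A quantum algorithm for finding the minimum. quant-ph/9607014, 1996.
\bibitem[DLP+23]{DLP23} J. Doriguello, D. Lim, C. S. Pun, P. Rebentrost, T. Vaidya. Quantum algorithms for the pathwise Lasso. arXiv:2312.14141, 2023.
\bibitem[DLS14]{DLS14} A. Daniely, N. Linial, S. Shalev-Shwartz. From average case complexity to improper learning complexity. \emph{STOC}, 2014.
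\bibitem[Ger13]{Ger13} S. Gerchinovitz. Sparsity regret bounds for individual sequences in online linear regression. \emph{JMLR} 14, 2013.
\bibitem[Gro00]{Gro00} L. Grover. Synthesis of quantum superpositions by quantum computation. \emph{Phys. Rev. Lett.} 85, 2000.
\bibitem[GZ26]{GZ26} A. S. Gilani, X. Zhou. Superlinear quantum query lower bounds for subgraph detection. arXiv:2609.40263, 2026.
\bibitem[KKMR24]{KKMR24} J. Kelner, F. Koehler, R. Meka, D. Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. \emph{COLT}, 2024.
\bibitem[KW97]{KW97} J. Kivinen, M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. \emph{Inf. Comput.} 132, 1997.
\bibitem[LCW19]{LCW19} T. Li, S. Chakrabarti, X. Wu. Sublinear quantum algorithms for training linear and kernel-based classifiers. \emph{ICML}, 2019.
\bibitem[LLZ09]{LLZ09} J. Langford, L. Li, T. Zhang. Sparse online learning via truncated gradient. \emph{JMLR} 10, 2009.
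\bibitem[LQRW24]{LQRW24} D. Lim, Y. Qiu, P. Rebentrost, Q. Wang. Quantum algorithm for sparse online learning with truncated gradient descent. arXiv:2411.03925, 2024.
\bibitem[MNRS11]{MNRS11} F. Magniez, A. Nayak, J. Roland, M. Santha. Search via quantum walk. \emph{SIAM J. Comput.} 40, 2011.
\bibitem[RHR+21]{RHR21} P. Rebentrost, Y. Hamoudi, M. Ray, X. Wang, S. Yang, M. Santha. Quantum algorithms for hedging and the learning of Ising models. \emph{Phys. Rev. A} 103, 2021.
\bibitem[Zha19]{Zha19} M. Zhandry. How to record quantum queries, and applications to quantum indifferentiability. \emph{CRYPTO}, 2019.
\bibitem[ZWJ14]{ZWJ14} Y. Zhang, M. Wainwright, M. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. \emph{COLT}, 2014.
\end{thebibliography}

\appendix

\section{Omitted Proofs in Section~\ref{sec:alg}}\label{app:alg}

\subsection{A fact for regret bounds}

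\begin{fact}[{\cite[Chapters 2 and 3]{CL06}}]\label{fact:hedge}
Weight each of $K$ experts proportionally to $\exp(-\eta\cdot\text{its past loss})$, and predict with the weighted average of their forecasts. On every sequence, the total loss exceeds that of the best expert by at most
\begin{enumerate}[(i)]
\item $D\sqrt{(T/2)\ln K}$, for convex losses with values in an interval of length $D$ and $\eta=D^{-1}\sqrt{8\ln K/T}$;
\item $\eta^{-1}\ln K$, if $\exp(-\eta\cdot\text{loss})$ is concave in the forecast.
\end{enumerate}
\end{fact}

\subsection{Proof of Theorem~\ref{thm:eg}}

The function $\bar h(\cdot,y)$ is convex, $4$-Lipschitz and at most $h(\cdot,y)$. The learner's loss is at most $\bar h(z^{(t)},y^{(t)})$. For least squares this holds because $\bar h(\cdot,y)$ does not decrease as its argument moves away from $[-1,1]$. Let $\bar w^{(t)}$ be the mean of $B\sigma e_j$ under $p^{(t)}$. For $\|u\|_1\le B$, convexity gives
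\[
h(\hat y^{(t)},y^{(t)})-h(u\cdot x^{(t)},y^{(t)})\le g^{(t)}(\bar w^{(t)}-u)\cdot x^{(t)}+4\big|(w^{(t)}-\bar w^{(t)})\cdot x^{(t)}\big| .
\]
The vector $u/B$ is a convex combination of the vectors $\sigma e_j$. Apply Fact~\ref{fact:hedge}(i) to the linear losses $\sigma g^{(t)}x^{(t)}_j\in[-4,4]$. It bounds the sum over $t$ of the first term by $4B\sqrt{2T\ln(2d)}$. Given the past, $(w^{(t)}-\bar w^{(t)})\cdot x^{(t)}$ has standard deviation at most $B/\sqrt T$ and mean at most $2B/T$ in absolute value. The expected regret is therefore at most $4B\sqrt{2\ln(2d)/T}+12B/\sqrt T$.

One unnormalized weight is computed in time $\tilde O(T)$. Each of the $T^2$ samples uses $\tilde O(\sqrt d)$ such computations. \qed

\subsection{Proof of Theorem~\ref{thm:agg}}

We may assume $T\ge2$. Let $\mathcal N$ consist of the vectors in $\W(k,B)$ whose entries are multiples of $1/(kT)$. Then $\ln|\mathcal N|=O(k\ln(dBT))$, and each comparator is within $\ell_1$-distance $1/T$ of $\mathcal N$.

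Expert $u\in\mathcal N$ forecasts $f=\tanh(u\cdot x/2)$ for logistic regression, and $f=\clip(u\cdot x)$ otherwise. A forecast $f$ stands for the prediction $2\operatorname{artanh}f$ in the first case and for $f$ itself in the others. The three losses become
\[
-\ln\frac{1+yf}2,\qquad 1-yf,\qquad (f-y)^2 .
\]
They are at most $h(u\cdot x,y)$ and are $4$-Lipschitz in $u\cdot x$, so passing to $\mathcal N$ costs at most $4/T$ per round. Fact~\ref{fact:hedge}(ii) applies to the first loss with $\eta=1$ and to the third with $\eta=1/8$. Fact~\ref{fact:hedge}(i) applies to the second. Hence the weighted average $\bar f_t$ has regret $O(\eps_0)$. This proves the classical statement.

The quantum learner averages the forecasts of $T^4$ independently sampled experts, each drawn from a law within distance $O(T^{-2})$ of the exponential weights. The average $\hat f_t$ satisfies $\E|\hat f_t-\bar f_t|=O(T^{-2})$. The learner forecasts $(1-1/T)\hat f_t$. For $f\in[-1,1]$, the loss of $(1-1/T)f$ is $O(T)$-Lipschitz in $f$ and exceeds the loss of $f$ by $O(1/T)$. So the expected regret increases by $O(1/T)$.

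It remains to sample an expert. Let $\Lambda(u)$ be the past loss of $u$, so that $0\le\Lambda(u)=O(BT)$. Draw independent standard exponential variables $E_u$, and give $u$ the score $-\ln E_u-\eta\Lambda(u)$. The numbers $e^{-\text{score}}$ are independent exponentials with rates $e^{-\eta\Lambda(u)}$. Thus the expert of highest score has the required law. By memorylessness, the gap between the two highest scores is at least $\ln(1+E'/E)$, for independent standard exponentials $E,E'$. The gap is therefore at most $\tau$ with probability at most $1-e^{-\tau}\le\tau$. It suffices to maximize the score to within $\tau=T^{-2}$.

The highest score lies in a known interval of length $O(\eta BT)$ ending at $\max_u(-\ln E_u)$. Whether a given set of $k$ features supports an expert whose score exceeds a threshold depends only on those $k$ columns. Binary search with Fact~\ref{fact:subset} therefore finds a suitable expert, with error probability $T^{-2}$, using $\tilde O(d^{k/(k+1)})$ column queries. A column query costs $O(T)$ queries, and there are $T^5$ samples in total. \qed

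\section{Omitted Proofs in Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:plant}}

For a vector-valued function $f$ of the input, write $\|f\|_2^2=\E\|f(X)\|^2$. Let $\mathsf E_i$ be the operator that averages over the $i$-th symbol. We use the orthogonal decomposition
\[
f=\sum_Uf_U,\qquad f_U=\prod_{i\in U}(1-\mathsf E_i)\prod_{i\notin U}\mathsf E_i\,f ,
\]
over sets $U$ of positions. The function $f_U$ depends only on the symbols in $U$. By \eqref{eq:oracle} and induction, a state after $q$ queries is a sum of functions that each depend on at most $q$ symbols. Hence every state $\phi$ of the algorithm satisfies $\|\phi\|_2=1$ and $\phi_U=0$ for $|U|>Q$.

Fix $S=\{s_1,\dots,s_m\}$. Let $\Pi_\ell$ keep the components with $|U\cap S|=\ell$, and let $\Pi=\Pi_0+\dots+\Pi_L$.

\paragraph{Step 1: change of measure.}
Suppose $f=\Pi_\ell f$. For $I\subseteq[m]$ of size $\ell$, let $f^I$ be the sum of the $f_U$ with $U\cap S=\{s_a:a\in I\}$. This function does not depend on the other positions of $S$. With those positions removed, $X'$ has a density with respect to the uniform law whose second moment is $M(Z_I)$. Two applications of Cauchy--Schwarz, with orthogonality of the $f^I$, give
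\begin{equation}\label{eq:change}
\E\big[\|f(X')\|\ \big|\ S\big]\le\sum_I\sqrt{M(Z_I)}\,\|f^I\|_2\le\sqrt{M_\ell}\,\|f\|_2 .
\end{equation}

\paragraph{Step 2: the effect of a query.}
Define a projection $D$ separately on the part of the state whose index register is $\ket i$. If $i\notin S$, it is zero. If $i\in S$, it keeps the components with $i\notin U$ and $|U\cap S|=L$. In particular $D=\Pi_LD$.

On the part with index $i$, the projection $\Pi-D$ keeps the components with
\[
|U\cap S|\le L\quad\text{if }i\notin S,\qquad\qquad |U\cap(S\setminus\{i\})|\le L-1\quad\text{if }i\in S .
\]
In both cases it is a polynomial in the operators $\mathsf E_j$ with $j\ne i$, and these commute with $O_i$. So $\Pi-D$ commutes with the query $O$, which gives
\[
(1-\Pi)O=O(1-\Pi)+OD-DO .
\]
The operator $O$ is unitary for each fixed input. The projection $\Pi$ commutes with input-independent unitaries and fixes the initial state. Let $\phi_q$ and $\phi_q'$ be the states just before and just after the $q$-th query. By induction, for \emph{every} input $x$,
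\[
\|((1-\Pi)\psi)(x)\|\le\sum_{q=1}^Q\big(\|(D\phi_q)(x)\|+\|(D\phi'_q)(x)\|\big),
\]
and consequently
\begin{equation}\label{eq:pointwise}
\|\psi(x)-(\Pi_0\psi)(x)\|\le\sum_{\ell=1}^L\|(\Pi_\ell\psi)(x)\|+\sum_{q=1}^Q\big(\|(D\phi_q)(x)\|+\|(D\phi'_q)(x)\|\big).
\end{equation}

\paragraph{Step 3: averaging over the positions.}
Any fixed set of $\ell$ positions lies in $S$ with probability at most $n^{-\ell}$. For $|U|\le Q$ and $i\notin U$, a union bound gives
\[
\Pr[\,|U\cap S|=\ell\,]\le(Q/n)^\ell,\qquad \Pr[\,i\in S,\ |U\cap S|=L\,]\le n^{-1}(Q/n)^L .
\]
The states of the algorithm, viewed as functions of the input, do not depend on $S$. By orthogonality, each such state $\phi$ satisfies
\[
\E_S\|\Pi_\ell\phi\|_2^2\le(Q/n)^\ell,\qquad \E_S\|D\phi\|_2^2\le n^{-1}(Q/n)^L .
\]
Evaluate \eqref{eq:pointwise} at $X'$, apply \eqref{eq:change} to each term, and average over $S$ using Jensen's inequality. This yields
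\[
\E\|\psi(X')-(\Pi_0\psi)(X')\|\le\sum_{\ell=1}^L\sqrt{M_\ell(Q/n)^\ell}+\frac{2Q}{\sqrt n}\sqrt{M_L(Q/n)^L}.
\]
The same bound holds with $X$ in place of $X'$. Indeed, this is the case of uniform $Z$, for which each $M_\ell$ is smallest. Finally, $(\Pi_0\psi)(X')=(\Pi_0\psi)(X)$, because $\Pi_0\psi$ does not depend on the symbols in $S$. The triangle inequality completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:loss}}

For (i), put $a=yz\ge0$. The logistic loss has second derivative at most $1/4$, so $\ln(1+e^{-a})\le\ln2-a/2+a^2/8$. Both $\max\{0,1-a\}$ and $(1-a)^2$ are at most $1-a/2+a^2$.

For (ii), we claim that $h(z,y)\ge h_0-2y\varphi(z)$ for some function $\varphi$ with $|\varphi|\le1$. This follows from
\begin{align*}
\ln(1+e^{-yz})&=\ln2-\ln\big(1+y\tanh(z/2)\big)\ge\ln2-y\tanh(z/2),\\
\max\{0,1-yz\}&\ge1-y\clip(z),\\
(z-y)^2&\ge(\clip(z)-y)^2\ge1-2y\clip(z).
\end{align*}
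The mean of $y\varphi(z)$ is zero under the independent law, so it is at most $2\Delta$ under the given law. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Take $c=10^{-8}$ and $C=324$, and use the distribution of Section~\ref{sec:hard}. It suffices to prove both bounds on average over the hidden parameters. Since $Q\ge1$, the hypothesis forces $T\le k^2\ln d/324$. Together with $m\ge k/3$, this gives
\begin{equation}\label{eq:mbeta}
m\beta\ge2 .
\end{equation}
We also have $\beta\le1/3$, $m\le d^{1/16}$ and $\eps_1\ge T^{-1/2}\ge d^{-1/32}$.

\paragraph{Step 1: the comparator.}
Let $\gamma=\eps_1/8$ and
\[
u=\frac\gamma{m\beta}\sum_{a=1}^m\big(e_{j_{a,b_a}}-e_{s_a}\big).
\]
Then $\|u\|_0\le k$ and $\|u\|_1=2\gamma/\beta\le B$. In each example, $y\,u\cdot x=2\gamma K/(m\beta)$, where $K$ counts the positions $j_{a,b_a}$ that were reset from $-1$ to $+1$. The variable $K$ is binomial with parameters $m$ and $\beta/2$. Hence $y\,u\cdot x$ is nonnegative with mean $\gamma$. By \eqref{eq:mbeta}, its second moment is at most $\gamma^2(1+2/(m\beta))\le2\gamma^2$. Lemma~\ref{lem:loss}(i) and $\gamma\le1/8$ give
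\begin{equation}\label{eq:comp}
\E\,h(u\cdot x,y)\le h_0-\gamma/2+2\gamma^2\le h_0-\eps_1/32 .
\end{equation}

\paragraph{Step 2: small marginals of the cancelling features.}
Stack the vectors $\xi$ of the $T$ examples as rows, and view each column as a symbol in $\Omega=\{\pm1\}^T$. Let $X$ be the right blocks before they are overwritten and $X'$ the right blocks afterwards. Let $Z_a$ be the column written at $s_a$.

Let $H$ consist of the labels, all columns outside the right blocks, the positions $j_{a,b}$, and the signs $v_{a,b}$ of all $T$ examples. The indices $b_1,\dots,b_m$ are independent of $H$. Given $H$, the variables $X$, $Z$ and $s_1,\dots,s_m$ are independent, as Lemma~\ref{lem:plant} requires. Put
\[
L=\Big\lfloor\frac{m^2\ln d}{16T}\Big\rfloor .
\]
Since $T\ge k\ln d$, we have $L\le m/2$. We claim that the conditional collision ratios satisfy
\begin{equation}\label{eq:marg}
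\E_H\,M(Z_I\mid H)\le e\qquad\text{for all }I\subseteq[m]\text{ with }|I|=\ell\le L .
\end{equation}

Let $Z'$ be built from the same signs $v_{a,b}$, using independent indices $b'_a$ and independent rearrangements. The left side of \eqref{eq:marg} equals $2^{T\ell}\Pr[Z_I=Z'_I]$. Condition on both sequences of indices, and let $r$ be the number of $a$ with $b_a=b'_a$. The $T$ rows are now i.i.d. For one row $(z,z')$ of $(Z,Z')$,
\[
2^\ell\Pr[z_I=z'_I]=\E\prod_{a\in I}(1+z_az'_a)=\sum_{J\subseteq I}\E\prod_{a\in J}z_az'_a .
\]
If $|J|=p$, the last product equals $\prod_{a\in A}v_{a,b_a}\prod_{a\in A'}v_{a,b'_a}$, where $A$ and $A'$ are independent uniform $p$-subsets of $[m]$. Its mean over the signs is $1$ if $A=A'$ and $b_a=b'_a$ for all $a\in A$, and is $0$ otherwise. Therefore
\[
2^\ell\Pr[z_I=z'_I]=\sum_{p=0}^\ell\frac{\binom\ell p\binom rp}{\binom mp^2}\le\sum_{p\ge0}\Big(\frac{\ell r}{m^2}\Big)^p\le e^{2\ell r/m^2}.
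\]
Here we used $\binom\ell p/\binom mp\le(\ell/m)^p$, the same bound for $r$, and $\ell r/m^2\le1/2$. The number $r$ is binomial with parameters $m$ and $1/N$, and $e^{2T\ell/m^2}\le d^{1/8}$. Thus
\[
\E_H\,M(Z_I\mid H)\le\E_r\,e^{2T\ell r/m^2}\le\Big(1+\frac{d^{1/8}}N\Big)^m\le\exp\big(md^{-1/8}\big)\le e ,
\]
which proves \eqref{eq:marg}.

\paragraph{Step 3: removing the cancelling features.}
Given $H$, the whole run of the learner is a $Q$-query algorithm on the right blocks. Let $\rho=mQ/n$. Since $n\ge d/(4m)$,
\[
\rho\le\frac{k^2Q}d\le c\,\eps_1^2\,e^{-324T/k^2}\le c\,\eps_1^2\,e^{-16T/m^2}.
\]
In particular $\rho\le1/4$, and $\rho^{L+1}\le1/d$ by the choice of $L$. Also $Q^2/n\le d\rho^2$, and \eqref{eq:marg} gives $\E_HM_\ell\le e\,m^\ell$ for $\ell\le L$. Apply Lemma~\ref{lem:plant} given $H$, and then Jensen's inequality:
\begin{equation}\label{eq:right}
\E\|\psi(X')-\psi(X)\|\le2\sqrt e\sum_{\ell\ge1}\rho^{\ell/2}+4\sqrt{e\,d\,\rho^{L+2}}\le8\sqrt{e\rho}\le\frac{\eps_1}{512}.
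\end{equation}
So running the learner on $X$ in place of $X'$ changes the law of its outputs by at most $\eps_1/512$. This holds jointly with the labels, the hidden parameters and any further example, because \eqref{eq:right} averages a bound that is valid for each value of these variables.

\paragraph{Step 4: removing the biased features.}
Consider the left blocks over $T'\in\{T,T+1\}$ examples, with the positions $j_{a,b}$ unobserved. The blocks are independent. Each consists of uniform columns, except for one random column whose entries are independent signs of mean $\beta$. That column has collision ratio $(1+\beta^2)^{T'}\le e^{2T\beta^2}\le d^{1/4}$. By \eqref{eq:one}, the left blocks together have collision ratio at most
\[
\Big(1+\frac{d^{1/4}}{n'}\Big)^{mN}\le\exp\big(4m^2N^2d^{-3/4}\big)\le\exp\big(16d^{-1/8}\big).
\]
They are therefore within distance $O(d^{-1/16})=o(\eps_1)$ of uniform.

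\paragraph{Step 5: the online bound.}
After the replacements in Steps 3 and 4, all vectors $\xi$ are uniform. The examples $x=y\xi$ are then independent of the labels, so $y^{(t)}$ is a uniform sign independent of $\hat y^{(t)}$. For large $d$, the two replacements cost total distance at most $\eps_1/256$. By Lemma~\ref{lem:loss}(ii), the learner's expected loss in each round of the original experiment is at least $h_0-\eps_1/64$. Comparing with \eqref{eq:comp} proves (i).

\paragraph{Step 6: the offline bound.}
Regard the fresh example as example $T+1$. Apply Step 3 to the $T$ training examples. The positions $s_a$ now affect only the right blocks of the fresh example.

Condition on the modified training data, the output $F$, the rest of the fresh example, and the $m$ signs to be written into its right blocks. Each of these blocks is a uniform string with one random position overwritten by a fixed sign. By \eqref{eq:one}, their joint collision ratio is $(1+1/n)^m$. Replacing them by uniform strings costs distance $O(\sqrt{m/n})=O(k/\sqrt d)=o(\eps_1)$.

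Now apply Step 4 with $T'=T+1$. The fresh label becomes independent of $(F,x)$. The total distance is again at most $\eps_1/256$ for large $d$, so Lemma~\ref{lem:loss}(ii) and \eqref{eq:comp} prove (ii). \qed

\subsection{Proofs of Corollaries~\ref{cor:flat} and~\ref{cor:rounds}}

For Corollary~\ref{cor:flat}, the upper bound follows from Theorem~\ref{thm:eg} and $R(Q)\le1$. For the lower bound, apply Theorem~\ref{thm:main} with sparsity $k'=\lceil\sqrt T\rceil\le k$. We have $T\le k'^2\le4T$ and $\eps_1^2\ge1/T$, so we may take $Q_+=c\,e^{-C}d/(4T^2)$.

For Corollary~\ref{cor:rounds}, the upper bounds follow from Theorems~\ref{thm:eg} and~\ref{thm:agg}, since $k=d^{o(1)}$.

Suppose first that $T\le k\ln d$. Split the rounds into $k$ intervals of length at most $\lceil\ln d\rceil$, and assign to each interval its own group of $\lfloor d/k\rfloor\ge2^{\lceil\ln d\rceil}$ features. Let each group list all sign patterns on its interval and be zero elsewhere. Draw the labels uniformly. Each group contains a feature that equals the labels on its interval. Weight $1/4$ on these $k$ features gives loss at most $h_0-1/16$ in every round, whereas any learner has expected loss at least $h_0$, by Lemma~\ref{lem:loss}. So the regret is at least $1/16$ with any number of queries.

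Now suppose that $k\ln d\le T\le(1-\alpha)k^2\ln d/(2C)$. Then $\eps_1=1$, and for large $d$ the query bound in Theorem~\ref{thm:main} is at least $c\,k^{-2}d^{(1+\alpha)/2}\ge d^\alpha$. So the regret is at least $1/64$. \qed

\subsection{Proof of Theorem~\ref{thm:two}}

In both parts $x^{(t)}=y^{(t)}\xi^{(t)}$ with independent uniform labels, and we apply Lemma~\ref{lem:plant} to the columns of $\xi$ after conditioning on the labels. Without planting, the entries of $\xi$ are uniform on a set symmetric about zero, so the examples are independent of the labels.

\paragraph{Part (i).}
Plant the all-ones column at a random position $s$ among $d$ uniform sign columns. The comparator $e_s/4$ has loss at most $h_0-1/16$. Lemma~\ref{lem:plant} with $m=1$ and $L=0$ bounds the distance between the planted and unplanted experiments by $4Q/\sqrt d$. For a classical learner the distance is at most $Q/d$, which bounds the probability of reading column $s$ in the unplanted experiment. Lemma~\ref{lem:loss}(ii) gives both claims.

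\paragraph{Part (ii).}
Let $g=\lceil\sqrt{T/(\delta\ln d)}\rceil$, so that $3\le g\le2\sqrt{T/(\delta\ln d)}$. Use two blocks of length $n=\lfloor d/2\rfloor$ with entries in $\{2a/g-1:0\le a\le g\}$, and set any leftover feature to zero. Put $p(a)=\min\{a,g-a\}/g$ for $0\le a\le g$, and $p(-1)=0$.

The rows of the two planted columns are independent. In each row, draw $a$ uniformly from $\{0,\dots,g\}$. Let $a'=a+1$ with probability $p(a)$, and $a'=a$ otherwise. The entry of $Z_1$ is $2a'/g-1$ and the entry of $Z_2$ is $2a/g-1$.

The column $Z_2$ is uniform. The density of $a'$ with respect to the uniform law is $1-p(a')+p(a'-1)$, which differs from $1$ by at most $1/g$. Hence $M(Z_1)\le(1+g^{-2})^T\le d^\delta$ and $M_1\le2d^\delta$. Lemma~\ref{lem:plant} with $L=1$ bounds the distance between the two experiments by
\[
\Delta\le2\sqrt{\frac{2d^\delta Q}n}+\frac{4\sqrt{2d^\delta Q^3}}n=O(d^{-1/6})+O(d^{-\delta})=O(d^{-\delta}).
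\]
This is $o(\eps_1)$, because $\eps_1\ge T^{-1/2}\ge d^{-\delta/2}$.

Let $\gamma=\min\{1/4,B/g\}\ge\sqrt\delta\,\eps_1/4$ and $u=(\gamma g/2)(e_{s_1}-e_{s_2})\in\W(2,B)$. Then $y\,u\cdot x$ equals $\gamma$ if $a'\ne a$, and $0$ otherwise. The first case has probability $\lfloor g^2/4\rfloor/(g(g+1))\ge1/6$. By Lemma~\ref{lem:loss}(i), the expected loss of $u$ is at most $h_0-\gamma/24$. By Lemma~\ref{lem:loss}(ii), the expected regret is at least
\[
\frac{\sqrt\delta\,\eps_1}{96}-4\Delta\ \ge\ \frac{\sqrt\delta\,\eps_1}{200}
\]
for large $d$. \qed

\end{document}
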